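\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\type}{type}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The diameter of bounded-degree subset partition graphs\\ with singleton and dimension reduction properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hähnle gave a transformation of singleton subset partition graphs whose cost depends on the maximum degree $\Delta$. We ask how large the diameter of such a graph can be if it satisfies dimension reduction. With $n$ symbols it is at most $n^{8+\log_2\Delta}$, whatever the dimension. The same proof gives the bound $n^{8+\log_2 k}$ for pointed polyhedra with $n$ facets and at most $n^k$ vertices, $k\ge1$.

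For large fixed $\Delta$, the optimal exponent agrees with that of connected layer families on $\Delta$ symbols, up to constant factors and a polynomial change of $\Delta$. It tends to infinity with $\Delta$, and it exceeds $1$ already for $\Delta=3$. Our examples can be made to satisfy adjacency and end-point count, but we do not obtain strong adjacency.
\end{abstract}

\section{Introduction}

The two classical bounds on the diameter of a polytope with $n$ facets depend on its dimension $d$. Larman's bound~\cite{Lar} is linear in $n$ and exponential in $d$. The bound of Kalai and Kleitman~\cite{KK} is $n^{\log d+O(1)}$, where $\log=\log_2$. See~\cite{Todd,LGY} for refinements and~\cite{San} for a survey.

Both proofs use little more than the fact that faces have connected graphs. Eisenbrand, Hähnle, Razborov and Rothvoß~\cite{EHRR} showed that this fact alone permits diameter $\Omega(n^2/\log n)$. Their setting is the following special case of Kim's subset partition graphs~\cite{Kim}.

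\begin{definition}
A \emph{base abstraction} of \emph{dimension} $d\ge1$ on a set $S$ of \emph{symbols} is a graph $G$ whose vertices are distinct $d$-subsets of $S$, such that for every $F\subseteq S$ the subgraph $G|_F$ induced by the vertices containing $F$ is connected or empty.
\end{definition}

In Kim's framework these are the subset partition graphs with the \emph{singleton} and \emph{dimension reduction} properties. Such a graph satisfies
\begin{itemize}
\item \emph{adjacency}, if any two vertices sharing $d-1$ symbols are adjacent;
\item \emph{strong adjacency}, if moreover there are no other edges; and
\item \emph{end-point count}, if no $d-1$ symbols lie in three vertices.
\end{itemize}

Hähnle~\cite{Hae} showed how to give a singleton subset partition graph all three properties, multiplying the number of symbols by $O(\Delta)$, where $\Delta$ is the maximum degree. He asked whether dimension reduction could be preserved as well. Such a transformation would be most useful for long base abstractions of small degree, so we ask how long these can be. The degree of a simple polytope equals its dimension, but in a base abstraction the dimension may be far larger.

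Let $H(n,\Delta)$ be the largest diameter of a base abstraction of any dimension with at most $n$ symbols and maximum degree at most $\Delta$, and put
\[ \gamma(\Delta)=\limsup_{n\to\infty}\frac{\log H(n,\Delta)}{\log n}. \]
We will compare $\gamma$ with the corresponding exponent for unrestricted degree.

\begin{definition}
Let $\cL_1,\dots,\cL_L$ be non-empty, pairwise disjoint collections of subsets of $S$, with no set contained in another. A set $F$ is \emph{active} in the \emph{layer} $\cL_t$ if some member of $\cL_t$ contains it. The sequence is a \emph{layer family} if every $F$ is active in a (possibly empty) interval of layers. It is \emph{pure} of dimension $d\ge1$ if all its sets have size $d$.
\end{definition}

Pure layer families are the connected layer families of~\cite{EHRR}. Let $f(s)$ be their largest number of layers on $s$ symbols, and let $\lambda(s)=\log f(s)/\log s\ge1$. Sorting the vertices of a base abstraction by their distance from a fixed vertex gives a pure layer family. Doing the same for a pointed polyhedron, with each vertex represented by its set of facets, gives a layer family that need not be pure.

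This paper makes three contributions. First, the Kalai--Kleitman bound holds with the degree in place of the dimension:
\[ H(n,\Delta)\le n^{8+\log\Delta}. \]
In fact only the number of vertices matters (Theorem~\ref{thm:upper}). For example, a pointed polyhedron with quasi-polynomially many vertices has diameter $n^{O(\log\log n)}$ in every dimension. Second, degree $\Delta$ is as powerful as polynomially many symbols in $\Delta$. For all large $\Delta$,
\[ \tfrac13\,\lambda(\lfloor\sqrt\Delta\rfloor)\le\gamma(\Delta)\le25\,\lambda(\Delta^{13}) \]
(Theorems~\ref{thm:few} and~\ref{thm:lower}). Third, Larman's bound has no analogue for the degree: $\gamma(2)=1$, but $\gamma(3)>1$ and $\gamma(\Delta)\to\infty$ (Theorem~\ref{thm:lower}). The families of~\cite{EHRR} are too short for this last step, so we prove the required estimate $\lambda(s)\to\infty$ in Section~\ref{sec:long}.

The closest earlier upper bound we know is the Polymath~3 result for families with one set per layer~\cite[Proposition~3.10]{San}. Benedetti and Menara~\cite{BM} replace the dimension by other parameters, which measure the distance from flagness. Bogart and Kim~\cite{BK} obtain almost quadratic diameter with dimension reduction, strong adjacency and end-point count. Their graphs are paths, but lack the singleton property.

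\section{Replacing the dimension by the degree}

Our goal is a bound that does not involve the dimension. The degree enters only through a count of vertices, similar to that of Eppstein and Löffler~\cite{EL} for polyhedra whose bounded faces have small dimension.

\begin{lemma}\label{lem:count}
For every integer $k\ge1$, a base abstraction on $n$ symbols has at most $n^k$ vertices of degree at most $k$.
\end{lemma}
\begin{proof}
We may assume that there are at least two vertices. Given a vertex $A$, pick a symbol of $A\setminus A'$ for each neighbor $A'$, and let $F$ be the set of these symbols. Then $A$ is isolated in $G|_F$, so it is the only vertex containing $F$. There are at most $n^k$ non-empty sets of size at most $k$.
\end{proof}

Fix $0<\eps\le1$. Give the layer $\cL_t$ the \emph{weight} $w_t=|\cL_t|^{-\eps}$, and give a collection of layers the sum of their weights. If $F$ is active throughout a range of layers, then the sets $A\setminus F$ with $A\supseteq F$ in that range form a layer family, the \emph{link} of $F$. Its layers have weights $w_t\,p_t(F)^{-\eps}\ge w_t$, where $p_t(F)$ is the fraction of the sets of $\cL_t$ that contain $F$.

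We start with the halving step of~\cite{KK}, but keep many common symbols. If they are often missing, a link gains weight. If they are usually present, many of them can be removed at once.

\begin{lemma}\label{lem:weight}
Let $c=7+\log(1/\eps)$. A layer family on at most $y$ symbols, $y\ge1$, has weight at most $y^c$.
\end{lemma}
\begin{proof}
We use induction on the number $n$ of symbols. For $n\le1$ there is only one set. Let $n\ge2$ and $g=n^c$.

Remove the longest initial range and the longest final range of layers that each use at most $(\frac12+\frac1c)n$ symbols. Their total weight is at most
\[ 2\left(\tfrac12+\tfrac1c\right)^c g\le 2e^2\,2^{-c}g<\eps g/8. \]
It suffices to show that the remaining range $M$, if non-empty, has weight $\Phi\le(1-\eps/8)g$. Adding the neighboring layer of $M$ to either removed range takes it beyond $(\frac12+\frac1c)n$ symbols. Hence there is a set $U$ of more than $2n/c$ symbols, each of which is active throughout $M$.

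For $x\in U$, apply the induction hypothesis to the link of $\{x\}$ over $M$. Since $p^{-\eps}\ge1+\eps(1-p)$, we get
\begin{equation}\label{eq:link}
\Phi+\eps\sum_{t\in M}w_t\bigl(1-p_t(\{x\})\bigr)\le g.
\end{equation}
Call a layer of $M$ \emph{full} if one of its sets contains at least three quarters of $U$. Such sets from the first and the last full layer share more than $n/c$ symbols. The link of their intersection shows that the full layers have total weight at most $(1-\frac1c)^cg\le\frac38g$.

In every other layer of $M$, the average of $1-p_t(\{x\})$ over $x\in U$ is at least $\frac14$. Averaging~\eqref{eq:link} therefore gives $\Phi+\frac\eps4(\Phi-\frac38g)\le g$, and so
\[ \Phi\le\left(1-\frac{5\eps/32}{1+\eps/4}\right)g\le(1-\eps/8)\,g. \qedhere\]
\end{proof}

If there are at most $n^k$ sets and $\eps=1/k$, then every layer has weight at least $1/n$. Together with Lemma~\ref{lem:count}, this proves the following.

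\begin{theorem}\label{thm:upper}
Let $n\ge2$ and $k\ge1$. A layer family with $n$ symbols and at most $n^k$ sets has at most $n^{8+\log k}$ layers. In particular:
\begin{enumerate}
\item $H(n,\Delta)\le n^{8+\log\Delta}$ for all $\Delta\ge1$.
\item A pointed polyhedron with $n$ facets and at most $n^k$ vertices has diameter at most $n^{8+\log k}$.
\end{enumerate}
\end{theorem}

\section{Reducing to few symbols}

We now bound $\gamma$ in terms of $\lambda$ by restricting a long family to a random sample of its symbols. The restriction will not be a pure layer family, so we first develop the tools to repair it. As in~\cite{Hae}, \emph{row} $u$ of a set $Q\subseteq U\times X$ is $\{x:(u,x)\in Q\}$. The \emph{support} of $Q$ consists of those $u$ whose row is non-empty. ``Between'' always includes both ends.

Take a layer family on $S$ with at least two layers and sets of size at most $d$. For each of its sets $A$, fix a surjection $a_A:\Z_d\to A$. A \emph{cell} of layer $t$ is the graph $C\subseteq S\times\Z_d$ of a function $\ell:A\to\Z_d$ with $A\in\cL_t$. Its \emph{pivot} $b(C)$ is its element over $a_A(\sum_x\ell(x))$, and we write $C^\circ=C\setminus\{b(C)\}$. No cell contains another.

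\begin{lemma}\label{lem:cells}
Let $C,C'$ be cells, possibly equal, and let $I\subseteq C\cap C'$ with $I\ne C$. Every layer between those of $C$ and $C'$ has a cell $D$ with $I\subseteq D^\circ$.
\end{lemma}
\begin{proof}
The projection $F$ of $I$ to $S$ lies in a set $A$ of the given layer. We have $F\ne A$, because $F$ is properly contained in the projection of $C$. Pick $x\in A\setminus F$. Extend $I$ to a function on $A$, choosing its value at $x$ so that the pivot lies over $x$.
\end{proof}

\begin{lemma}\label{lem:pure}
A layer family on $s\ge2$ symbols has at most $f(4s^6)$ layers.
\end{lemma}
\begin{proof}
Assume that there are at least two layers, form the cells with $d=s$, and take a prime $s^2<p\le2s^2$. There are at most $(s+1)^s$ cells, so we can give each its own polynomial of degree at most $s$ over $\Z_p$. Let $Z_C\subseteq\Z_p^2$ consist of $p-s|C^\circ|>s$ points on the graph of the polynomial of $C$.

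The new symbol set is $(S\times\Z_s)\times\Z_p^2$. A cell $C$ contributes to its layer all sets with support $C$ whose pivot row is $Z_C$ and whose rows in $C^\circ$ have size $s$. These sets have size $p$. The intersection of sets from different cells has at most $s$ elements in every row. So such sets are distinct, and by Lemma~\ref{lem:cells} their intersection is active in all layers between theirs.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $K_1,\dots,K_M$ be non-empty collections of subsets of an $s$-set, closed under taking subsets, such that each set belongs to an interval of them. Suppose that no $F\in K_{i-2}\cap K_{i+2}$ is maximal in $K_i$. Then there is a layer family on $s$ symbols with $\lfloor M/(4s+4)\rfloor$ layers.
\end{lemma}
\begin{proof}
For $F\in\bigcup K_i$, let $[\alpha(F),\beta(F)]$ be its interval. With $E$ ranging over $\bigcup K_i$, put
\[ \alpha'(F)=\min_{E\supseteq F}\bigl(\alpha(E)-2|E|\bigr),\qquad \beta'(F)=\max_{E\supseteq F}\bigl(\beta(E)+2|E|\bigr). \]
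The collections $K_i'=\{F:\alpha'(F)\le i\le\beta'(F)\}\supseteq K_i$ are again closed under taking subsets.

Suppose that $\beta(F)-\alpha(F)\ge4$. Then $F$ has a proper superset in $K_i$ whenever $\alpha(F)+2\le i\le\beta(F)-2$. In particular, the minimum defining $\alpha'(F)$ is attained at some $E\supsetneq F$. This $E$ lies in $K'_i$ for $\alpha'(F)\le i\le\alpha(F)+2$. The other end is symmetric, so $F$ is maximal in no $K_i'$.

A maximal member $F$ of some $K_i'$ therefore has $\beta'(F)-\alpha'(F)\le4s+3$. Take as layers the maximal members of those $K_i'$ for which $i$ is a multiple of $4s+4$.
\end{proof}

Let $s$ be large, and let $f^*$ be the largest number of layers of a layer family on $s$ symbols. Put
\[ M=(4s+4)(f^*+1),\qquad \eps=s^{-1/2},\qquad q=s^{1/3},\qquad c=\frac{\log 2M}{\log q}. \]
Theorem~\ref{thm:upper} with $k=s$ gives $\log M=O(\log^2s)$. The next proof uses random sampling in the spirit of Clarkson~\cite{Cla}.

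\begin{lemma}[Sampling Lemma]
For sufficiently large $s$, a layer family on at most $y$ symbols, $y\ge1$, has weight at most $f^*y^c$.
\end{lemma}
\begin{proof}
Take a counterexample with the least number $n$ of symbols, and let $\Phi$ be its weight. Layers have weight at most $1$, so $n>s$ and $\Phi>f^*n^c\ge2M$. We can therefore cut the layers into $M$ consecutive \emph{windows}, each of weight at least $\Phi/2M$. Let $\mu_i$ be the distribution that picks a layer of window $i$ in proportion to its weight and then a uniform set of that layer.

If $F\ne\emptyset$ is active throughout window $i$, then its link over that window has fewer symbols and hence weight less than $\Phi$. So the weighted mean of $p_t(F)^{-\eps}$ over the window is at most $2M$. By Jensen's inequality, a set drawn from $\mu_i$ contains $F$ with probability at least $p=(2M)^{-1/\eps}$.

Draw $T=\lceil2s/p\rceil$ sets from each $\mu_i$, and let $R$ consist of $s$ uniform random symbols, all draws being independent. We claim that both of the following hold with probability $1-o(1)$ as $s\to\infty$.
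\begin{enumerate}
\item Every $F\subseteq R$ that is active throughout a window lies in a set drawn from that window.
\item Whenever $A$ and $B$ were drawn from windows $i-1$ and $i+1$, the link of $A\cap B$ over window $i$ uses a symbol of $R$.
\end{enumerate}
Given $R$, the first fails with probability at most $M2^se^{-2s}$. A link as in the second has weight at least $\Phi/2M>f^*(n/q)^c$, so it uses more than $n/q$ symbols. Given the drawn sets, the second thus fails with probability at most $MT^2e^{-s/q}$. This is $o(1)$, because $\log(MT^2)=O(\sqrt s\log^2s)$.

Fix an outcome in which both hold. Let $K_i$ consist of the subsets of $R$ that are active somewhere in window $i$. A set $F\in K_{i-2}\cap K_{i+2}$ is active throughout windows $i\pm1$, so it lies in some $A\cap B$ as above. Hence $F\cup\{x\}\in K_i$ for some $x\in R\setminus F$. Lemma~\ref{lem:thin} now gives a layer family on $s$ symbols with $f^*+1$ layers, a contradiction.
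\end{proof}

For a large integer $k$, take $s=k^2$, so that $\eps=1/k$. Lemma~\ref{lem:pure} gives $f^*\le f(k^{13})$, and hence $c+1\le\frac{39}2\lambda(k^{13})+5\le25\lambda(k^{13})$. Arguing as for Theorem~\ref{thm:upper}, we obtain:

\begin{theorem}\label{thm:few}
For every sufficiently large integer $k$, a layer family with $n$ symbols and at most $n^k$ sets has $O_k\bigl(n^{25\lambda(k^{13})}\bigr)$ layers. In particular, $\gamma(\Delta)\le25\lambda(\Delta^{13})$ for all large $\Delta$.
\end{theorem}

\section{A construction of long layer families}\label{sec:long}

The aim of this section is $\lambda(s)\to\infty$. We begin with a way of assembling copies of a graph, which Section~\ref{sec:degree} will use again.

A \emph{layered graph} is a base abstraction whose vertices are partitioned into $L$ non-empty layers, so that each edge lies within a layer or joins consecutive layers. Its diameter is at least $L-1$, and its layers form a pure layer family. Conversely, a pure layer family becomes a layered graph when all permitted edges are inserted.

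Let $G$ be a layered graph on $X$ with $L$ layers, and let $Y$ be a new symbol set. A \emph{frame} $\phi=(t,W,\iota)$ consists of a \emph{slot} $t\in[R]$, a set $W\subseteq Y$ and an injection $\iota:X\to Y\setminus W$. It carries a copy of $G$ with vertices $A_\phi=W\cup\iota(A)$. Two frames \emph{share} $Q$ if each carries a vertex containing $Q$.

A set of frames is \emph{consistent} if every slot occurs, all $W$ have the same size, all sets $A_\phi$ are distinct, and every $Q$ shared by distinct frames $(t,W,\iota)$ and $(t',W',\iota')$ satisfies one of the following:
\begin{enumerate}
\item[(a)] every slot $u$ between $t$ and $t'$ has a frame $(u,W'',\iota'')$ with $Q\subseteq W''$;
\item[(b)] $t=t'$ and $\iota^{-1}(Q)=\iota'^{-1}(Q)$.
\end{enumerate}
We connect the copies as follows. For each two frames $\phi,\phi'$ in the same slot, choose a set $T$ of vertices of $G$ such that, for every shared $Q$, each of $\iota^{-1}(Q)$ and $\iota'^{-1}(Q)$ lies in a member of $T$. The set of all vertices always qualifies. Insert the \emph{rungs} $A_\phi A_{\phi'}$ for $A\in T$. For each two frames in consecutive slots, insert one edge from the last layer of the earlier copy to the first layer of the later one.

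\begin{lemma}\label{lem:frames}
A consistent set of frames gives a layered graph with $RL$ layers.
\end{lemma}
\begin{proof}
Order the vertices first by slot and then by their layer in $G$. Fix $Q\subseteq Y$. In each frame, the vertices containing $Q$, if any, form a copy of the connected graph $G|_{\iota^{-1}(Q)}$. Suppose that $\phi\ne\phi'$ share $Q$. In case (b), a rung joins their two parts. In case (a), all vertices of the frames supplied by (a) contain $Q$, and the edges between slots connect these frames. Each of $\phi,\phi'$ either is one of these frames or has a rung to one of them from a vertex containing $Q$.
\end{proof}

We need three operations on pure layer families. The first multiplies their lengths.

\begin{lemma}\label{lem:product}
Let $\cO$ be a pure layer family with $n$ symbols, dimension $d$ and $R\ge2$ layers, and let $\cK$ be one on $X$ with $L$ layers. Let $\pi_1,\dots,\pi_R$ be permutations of $X$, and let $\cB$ be a collection of subsets of $X$ of equal size. Suppose that $\pi_t(A)\cap\pi_{t'}(A')$ lies in a member of $\cB$ for all $t\ne t'$ and all sets $A,A'$ of $\cK$.

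Then there is a pure layer family with $RL$ layers on $U\times X$, where $n\le|U|=O(n\log R)$. Each of its sets consists of one row $\pi_t(A)$ and $O(d\log R)$ rows from $\cB$.
\end{lemma}
\begin{proof}
Let $j=\lceil\log R\rceil$. Two random words of length $2j+1$ over $16$ letters agree in more than $j$ places with probability at most $2^{2j+1}16^{-j-1}<R^{-2}$. So $Z=[2j+1]\times[16]$ has subsets $Z_1,\dots,Z_R$ of size $2j+1$ that pairwise share at most $j$ elements. For each $t$, Hall's theorem gives a bijection $J\mapsto J^+$ from the $j$-subsets to the $(j+1)$-subsets of $Z_t$ with $J\subset J^+$.

Let $U=S\times Z$, where $S$ is the symbol set of $\cO$. Choose a set $D$ in layer $t$ of $\cO$, a symbol $a\in D$, and $j$-subsets $J_y\subseteq Z$ for $y\in D$, with $J_a\subseteq Z_t$. Put $P=\bigcup_y\{y\}\times J_y$, and let $b$ be the element of $\{a\}\times(J_a^+\setminus J_a)$. Call each triple $(t,P,b)$ obtained in this way a \emph{plan}.

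Take two plans with $(t,b)\ne(t',b')$, and let $I=(P\cup\{b\})\cap(P'\cup\{b'\})$. We claim that each $u$ between $t$ and $t'$ has a plan $(u,P'',b'')$ with $I\subseteq P''$. Every row of $I\subseteq S\times Z$ has size at most $j$, since a row of size $j+1$ would determine $a$, $t$, $J_a$ and hence $b$. The support of $I$ lies in a set $D''$ of layer $u$. If it misses a symbol of $D''$, use that symbol as $a''$. Otherwise $D''=D$ and $u=t$, and we use $a''=a$, whose row in $I$ lies in $Z_t$. In both cases, enlarging the rows of $I$ gives the required plan.

For each plan take all frames $(t,W,\iota)$ in which $\iota(x)=(b,\pi_t(x))$ and $W=\bigcup_{v\in P}\{v\}\times B_v$ with $B_v\in\cB$. Let two distinct frames share $Q$. If $(t,b)=(t',b')$, then $\iota=\iota'$ and (b) holds. Otherwise every row of $Q$ lies in a member of $\cB$, and the claim gives (a). The vertices of the two frames are distinct, because $W\ne W'$ in the first case and $|Q|\le|W|$ in the second. Now apply Lemma~\ref{lem:frames}.
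\end{proof}

The second operation exchanges dimension for length. It is a variant, with several rows, of the construction from disjoint covering designs in~\cite{EHRR}.

\begin{lemma}\label{lem:stretch}
A pure layer family with $n\ge2$ symbols, dimension $d$ and $L$ layers gives one with $O(dn\log n)$ symbols, dimension $dn$ and $nL$ layers.
\end{lemma}
\begin{proof}
Take disjoint $m$-sets $V_0,V_1$ with $m\ge2n$. For $i\in[n]$, let $\cF_i$ consist of the $n$-subsets of $V_0\cup V_1$ with exactly $i$ elements in $V_1$. We color $\cF_i$ with the $n$ symbols so that every proper subset of a member lies in members of all colors.

In a uniform random coloring, a given $(n-1)$-subset of a member misses a given color with probability at most $e^{-m/2n}$. This event shares variables with at most $mn^2$ others. By the Local Lemma~\cite{AS}, the coloring exists once $e(mn^2+1)e^{-m/2n}<1$. So $m=O(n\log n)$ suffices.

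On $[d]\times(V_0\cup V_1)$, let layer $(i,t)$ consist of the sets whose $d$ rows belong to $\cF_i$ and have colors forming a member of $\cL_t$. Order the layers lexicographically. For a set $Q$, the indices $i$ such that every row of $Q$ lies in a member of $\cF_i$ form an interval. If no row has size $n$, then $Q$ is active exactly in the layers $(i,t)$ with $i$ in this interval. Otherwise there is at most one such $i$. In that case $Q$ is active in $(i,t)$ exactly when the colors of its rows of size $n$ are distinct and form a set active in $\cL_t$.
\end{proof}

The third operation spreads every set evenly. Its proof is the matching argument of Feldman, Friedman and Pippenger~\cite{FFP}.

\begin{lemma}\label{lem:spread}
A pure layer family with $n\ge2$ symbols and dimension $d$ gives one with $O(n\log n)$ symbols, the same dimension and the same number of layers, whose symbols are divided into $8d$ parts so that no set has two symbols in one part.
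\end{lemma}
\begin{proof}
Join each symbol to $r=\lceil\log(4n(8d)^2)\rceil$ independent uniform points of $[8d]$. Since $\sum_{j\ge1}n^j(8d)^{2j}2^{-rj}<1$, we can do this so that $|N(Z)|\ge2|Z|$ for all sets $Z$ of at most $2d$ symbols. Call a matching $Q$, with vertex set $V(Q)$, \emph{good} if
\[ \delta(Z):=|N(Z)\setminus V(Q)|-|Z\setminus V(Q)|\ge0 \]
for all such $Z$. The empty matching is good, and deleting an edge decreases no $\delta(Z)$.

We claim that a good matching $Q$ with $|Q|<d$ has a good extension to any unmatched symbol $x$. Call $Z$ \emph{tight} if $|Z|\le2d$ and $\delta(Z)=0$. By expansion, a tight set has at most $|Q|$ elements. As $\delta$ is submodular, unions of tight sets are tight. Let $Z_0$ be the union of all tight sets avoiding $x$. Since $\delta(Z_0\cup\{x\})\ge0$, the symbol $x$ has an unmatched neighbor $y\notin N(Z_0)$. Adding $xy$ lowers $\delta(Z)$ by at most one, and only if $x\notin Z$ and $y\in N(Z)$. Such a $Z$ is not tight, which proves the claim.

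The new symbols are the edges, divided into parts by their end in $[8d]$. Layer $t$ consists of the good matchings whose set of matched symbols belongs to $\cL_t$. By the claim, a good matching is active in layer $t$ exactly when its set of matched symbols is active in $\cL_t$. No other set is active anywhere.
\end{proof}

Call $c\ge1$ \emph{attained} if, as $x\to\infty$, there are pure layer families with at most $x^{1+o(1)}$ symbols, dimension $x^{o(1)}$ and at least $x^{c-o(1)}$ layers. A sequence of singletons shows that $1$ is attained.

\begin{lemma}
If $c$ is attained, then so is $c+\frac12$.
\end{lemma}
\begin{proof}
Let $\cS$ attain $c$. By adding unused symbols and discarding final layers, assume that it has at least $x$ symbols and at most $x^c$ layers. Lemma~\ref{lem:stretch} turns $\cS$ into a family $\cO$ with $x^{1+o(1)}$ symbols, dimension $x^{1+o(1)}$ and $R=x^{c+1+o(1)}$ layers.

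Let $\cK$ be any pure layer family with $x^{O(1)}$ symbols and dimension $d\le x^{1+o(1)}$. Apply Lemma~\ref{lem:spread} to get $\cK_1$ on a set $X$. Multiply $\cS$ and $\cK_1$ by Lemma~\ref{lem:product}, using identity permutations and taking the sets of $\cK_1$ as $\cB$. This gives $\cK_2$ on $\Z_s\times X$, where $x\le s\le x^{1+o(1)}$. Each set of $\cK_2$ has at most $\rho=x^{o(1)}$ non-empty rows, and each row has at most one symbol in each part.

Choose $z_1,\dots,z_R\in\Z_s^{8d}$ at random, and let $\kappa=\lceil48d/s+\log(2R^2s)\rceil=x^{o(1)}$. A binomial variable of mean at most $\kappa/6$ reaches $\kappa$ with probability at most $2^{-\kappa}$. So we may assume that, for $t\ne t'$, no value occurs more than $\kappa$ times in $z_t-z_{t'}$. Put $\pi_t(u,y)=(u+z_t(i),y)$ for $y$ in part $i$.

Let $A,A'$ be sets of $\cK_2$ and $t\ne t'$. An element of $\pi_t(A)\cap\pi_{t'}(A')$ comes from $(u,y)\in A$ and $(u',y)\in A'$, where $y$ lies in a part $i$ with $z_t(i)-z_{t'}(i)=u'-u$. There are at most $\rho^2\kappa$ such elements. We can thus multiply $\cO$ and $\cK_2$ by Lemma~\ref{lem:product}, taking all sets of size $\rho^2\kappa$ as $\cB$.

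Compared with $\cK$, the result has at most $x^{2+o(1)}$ times as many symbols and at least $x^{2c+1-o(1)}$ times as many layers. Its dimension is at most $\rho d+x^{1+o(1)}\rho^2\kappa\le x^{1+o(1)}$, so the step can be repeated. Starting from a single set, any fixed number $h$ of steps gives at most $x^{2h+o(1)}$ symbols, dimension at most $x^{1+o(1)}$ and at least $x^{(2c+1)h-o(1)}$ layers. Take $x^{2h}$ as the new parameter, and let $h$ tend to infinity sufficiently slowly.
\end{proof}

Arbitrarily large exponents are therefore attained, which gives the estimate we need.

\begin{theorem}\label{thm:long}
$\lambda(s)\to\infty$ as $s\to\infty$.
\end{theorem}

\section{Obtaining bounded degree}\label{sec:degree}

We now use one fixed layer family as a template for arbitrarily large graphs of bounded degree. We apply Lemma~\ref{lem:frames} repeatedly, with frames that share so little that few rungs are needed.

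Fix integers $\sigma>j\ge1$ and $\Delta$. We consider layered graphs of maximum degree at most $\Delta$ whose symbols are divided into $\sigma$ \emph{types} of equal size. A set is \emph{small} if it meets at most $j$ types, and we require that no vertex is small. A set $T$ of vertices is \emph{free} if
\begin{itemize}
\item its members have degree less than $\Delta$;
\item it meets every layer; and
\item every small subset of a vertex lies in a member of $T$.
\end{itemize}

\begin{lemma}\label{lem:seed}
Let $(\sigma,j,\Delta)$ be $(\sigma,\sigma-1,2\sigma+1)$ or $(4,1,3)$. For every $k\ge2$ there is such a graph with one layer, $O(\sigma k^2)$ symbols and $k$ disjoint free sets.
\end{lemma}
\begin{proof}
In the first case take the grid graph on $[k]^\sigma$. Represent a point $v$ by $\{(i,v_i):i\in[\sigma]\}$, where $(i,v_i)$ has type $i$. The classes of $\sum v_i$ modulo $k$ are free.

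In the second case we use a twisted system of equations on $K_4$, as in~\cite{CFI}. A vector of type $i\in[4]$ is a triple $x_i=(x_{ih})_{h\ne i}\in\Z_k^3$ whose sum is $1$ for $i=1$ and $0$ otherwise. Vectors $x_i,x_h$ of different types \emph{agree} if $x_{ih}+x_{hi}=0$. The vertices of a graph $\Gamma_0$ are the sets of three pairwise agreeing vectors, and two vertices are adjacent if they share two vectors.

Write $[4]=\{i,h,l,m\}$. An agreeing pair $x_i,x_h$ extends by exactly one $x_l$ and exactly one $x_m$, so $\Gamma_0$ is cubic. Call $x_l,x_m$ the \emph{opposite pair} of the resulting edge. Summing all twelve entries gives $x_{lm}+x_{ml}=1$, so the opposite pair does not agree. It determines $x_i$ and $x_h$, and hence the edge.

Fix $x_i$. Agreement defines a $2$-regular graph on the $3k$ vectors that agree with $x_i$. Walking in it through the types $h,l,m,h$ increases the entry $x_{hl}$ by the total of the four prescribed sums, which is $1$. So this graph is a single cycle, and $\Gamma_0|_{\{x_i\}}$ is connected. Any two vectors of different types agree with a common third vector, so $\Gamma_0$ is connected too. Thus $\Gamma_0$ is a base abstraction.

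Now double the symbols and subdivide the edges, as in~\cite{Hae}. A vertex $A$ becomes $A\times[2]$, and an edge $AA'$ gets the midpoint $((A\cap A')\times[2])\cup((A\mathbin{\triangle}A')\times\{1\})$. Let $Q$ be a subset of a new vertex, and let $F$ be its set of underlying vectors. If $F$ contains an opposite pair, then $Q$ lies in only one vertex. Otherwise the vertices containing $Q$ form the subdivision of $\Gamma_0|_F$, with some further midpoints attached. So we again have a base abstraction.

For $a\in\Z_k$, let $T_a$ consist of the midpoints of those edges whose common pair is either $x_1,x_2$ with $x_{13}+x_{23}=a$, or $x_3,x_4$ with $x_{31}+x_{41}=a$. These sets are disjoint, and their members have degree two. Every vector occurs in such a pair for every $a$, and a small subset of a vertex lies in some $\{x_i\}\times[2]$. Hence each $T_a$ is free.
\end{proof}

\begin{lemma}\label{lem:rounds}
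Suppose there is a pure layer family with $s$ symbols, dimension $d$ and $R\ge2$ layers. Then, as $n\to\infty$:
\begin{enumerate}
\item $H(n,2\sigma+1)\ge n^{\log R/\log(2sd)-o(1)}$ for every fixed $\sigma\ge2$ with $(s+1)^s\sigma^s\le2^\sigma$;
\item $H(n,3)\ge n^{\log(qR)/\log(qsd)-o(1)}$ for some fixed prime $q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the respective parameters of Lemma~\ref{lem:seed}, and form the cells of the family in $U=S\times\Z_d$. A \emph{pattern} is a cell $C$ together with a choice of $j$ types for each $u\in C^\circ$. In both cases the number of patterns is $M\le(s+1)^s\sigma^s$.

We describe one round, applied to a graph $G$ on $X$. The new symbol set is $U\times(X\times\Z_q)$, and $(u,x,a)$ has the type of $x$. Each pattern gives one frame. Its slot is the layer of $C$, and $W$ consists of all $(u,x,a)$ such that $u\in C^\circ$ and the type of $x$ is chosen for $u$. The injection depends on the case.

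In case 1, let $q=2$. Give the patterns distinct vectors $z\in\Z_2^\sigma$, and put
\[ \iota(x)=\bigl(b(C),\,x,\,z_{\type x}\bigr). \]

In case 2, let $q\ge\max(M,5)$ be prime. First replace $G$ by a chain of $q$ copies of itself, on the symbol sets $X\times\{a\}$ for $a\in\Z_q$. Join the last layer of each copy to the first layer of the next by one edge, using one free set for the tails and another for the heads. The chain is a layered graph with $q$ times as many layers. Each other free set, taken in all copies, remains free. Give the patterns distinct $z\in\Z_q$, and put
\[ \iota(x,a)=\bigl(b(C),\,x,\,a+z\cdot\type x\bigr). \]

Let the frames of two distinct patterns share $Q$. We claim that every row of $Q$ is small. This is clear unless the row belongs to the pivot of both cells. In case 1, that row misses a type on which $z$ and $z'$ differ. In case 2, the coordinate $a$ is constant on each vertex of the chain, and $a+zi=a'+z'i$ has at most one solution $i\in[4]$. This proves the claim. It follows that $\iota^{-1}(Q)$ and $\iota'^{-1}(Q)$ are small, and that the two frames carry distinct vertices.

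If the cells differ, Lemma~\ref{lem:cells} applied to the support of $Q$ gives (a). If they are equal in case 1, then both preimages of $Q$ equal the projection of its pivot row to $X$, so (b) holds. If they are equal in case 2, the patterns choose different types for some $u\in C^\circ$. Then row $u$ of $Q$ is empty, and Lemma~\ref{lem:cells} again gives (a). The frames are therefore consistent.

Assign a separate free set to each pair of frames in the same or consecutive slots. Use it as $T$ for the rungs, or to supply the two ends of the connecting edge. Each vertex gains at most one edge, and only if its degree was less than $\Delta$. An unused free set $T$ gives the new free set $\{A_\phi:A\in T,\ \phi\text{ a frame}\}$, because preimages of small sets are small.

A round uses at most $M^2+2$ free sets, so Lemma~\ref{lem:seed} with $k=h(M^2+2)$ permits $h$ rounds. The result has $O(h^2)(qsd)^h$ symbols. It has $R^h$ layers in case 1 and $(qR)^h$ layers in case 2. Take the largest $h$ that fits into $n$ symbols.
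\end{proof}

For large $\Delta$, the first part applies with $s=\lfloor\sqrt\Delta\rfloor$, $R=f(s)$ and $\sigma=\lfloor(\Delta-1)/2\rfloor$. The exponent is at least $\lambda(s)/3$, since $2sd\le s^3$. Theorem~\ref{thm:long} provides a family with $R>s^2\ge sd$, for which the exponent in the second part exceeds $1$.

Degree two is different. Along an oriented path or cycle every edge loses a symbol, and dimension reduction prevents any symbol from being lost twice. Thus $H(n,2)\le n$, while a path of singletons has length $n-1$.

Finally, replacing each vertex $A$ by $A\times[2]$ preserves dimension reduction and gives adjacency and end-point count, as in the first step of~\cite{Hae}. We have proved:

\begin{theorem}\label{thm:lower}
The exponents $\gamma(\Delta)$ satisfy:
\begin{enumerate}
\item $\gamma(2)=1$ and $\gamma(3)>1$.
\item $\gamma(\Delta)\ge\frac13\lambda(\lfloor\sqrt\Delta\rfloor)$ for all large $\Delta$. In particular, $\gamma(\Delta)\to\infty$.
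\end{enumerate}
The lower bounds hold even for base abstractions with adjacency and end-point count.
\end{theorem}

\section{Discussion}

We have not determined the order of growth of $\gamma$. Theorems~\ref{thm:few} and~\ref{thm:lower} reduce this question to the growth of $\lambda$. For example, for fixed $\theta>0$ we have $\gamma(\Delta)=O(\log^\theta\Delta)$ if and only if $f(s)\le s^{O(\log^\theta s)}$. By Theorem~\ref{thm:few}, any such bound on $f$ also gives the exponent $O(\log^\theta k)$ for pointed polyhedra with at most $n^k$ vertices, for large fixed $k$. We made no attempt to optimize the constants or the lower bound on $\gamma(3)$.

Lemma~\ref{lem:count} also limits the transformation from which we started. It replaces each vertex $A$ by $A\times[r]$, so for $r\ge2$ strong adjacency forces every edge to be subdivided. If the subdivision is a base abstraction, it has at most $(rn)^2$ vertices of degree two. For the graph of the $d$-cube this requires $r\ge2^{d/2}/\sqrt{8d}$. So no transformation of this form with $2\le r=O(\Delta)$ preserves dimension reduction in general.

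Strong adjacency is the one property that our examples lack. It remains open whether a base abstraction with strong adjacency and bounded degree can have superlinear diameter.

\end{document}
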